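# One Bit or a Whole Clock: The Memory Needed for Unconstrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streeter and McMahan showed that constant regret at the origin is compatible with regret $O(R\sqrt T\log(RT))$ against every comparator of norm $R$. They also showed that this is impossible for an algorithm that remembers only the sum of its gradients. Later algorithms moved the logarithm under the square root. We determine, up to constant factors, the best regret of a deterministic algorithm that keeps the sum together with $k$ states of memory. One extra bit already gives the rate of Streeter and McMahan. A new lower bound shows that this rate cannot be improved even with $T/\log(RT)$ states, and that the optimal rate needs $\Omega(T)$ states. If regret at the origin must stay bounded forever, the best regret is of order $RT\sqrt{\log(RT)/k}$ for $\log(RT)\le k\le T$.

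## 1 Introduction

Streeter and McMahan [15] study online linear optimization without a feasible set, requiring regret at most $\epsilon$ against the origin. Put $L=\log(R\sqrt T/\epsilon)$. Three of their results concern a comparator of norm $R$:

- The algorithm Reward-Doubling has regret of order $R\sqrt T\,L$ when $R\ge\epsilon$.
- Every algorithm has regret $\Omega(R\sqrt{TL})$ (their Theorem 7).
- Follow-The-Regularized-Leader (FTRL) with a fixed regularizer has linear regret, as does any rule that depends only on the gradient sum (their Theorem 9).

The gap between the first two results was later closed in favor of the lower bound [8, 11, 17]. The third result says that an algorithm must remember something besides the gradient sum. We determine how much. The three results turn out to be points on a single trade-off between memory and regret. Its shape depends on how long the guarantee at the origin must last, and two cases are of particular interest.

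**A Known Horizon.** Suppose origin-regret need only be bounded for the $T$ rounds of the game. Then the impossibility result for one regularizer fails for two: FTRL that switches between two fixed regularizers, using one bit of memory, has regret $O(R\sqrt T\,L)$. More memory then brings no improvement over a very long range. With as many as $T/L$ states, the rate of Reward-Doubling is still optimal. Reaching $O(R\sqrt{TL})$ takes $\Omega(T)$ states, as many as a counter of rounds.

**A Permanent Budget.** In the betting interpretation, $\epsilon$ is a starting budget, and it is natural to require that it is never overdrawn, however long play continues. The trade-off then becomes polynomial. Any constant number of states gives linear regret, and regret $T^{1/2+o(1)}$ needs $T^{1-o(1)}$ states. This also holds for algorithms whose memory grows with time.

**Notation and Problem Statement.** On round $t$ the algorithm plays $x_t\in\mathbb R^n$ and then sees $g_t$ with $\|g_t\|_2\le1$. We write $G_t=g_1+\dots+g_t$ and
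$$\mathrm{Reward}_t=\sum_{s=1}^t g_s\cdot x_s,\qquad \mathrm{Regret}_t(\mathring x)=G_t\cdot\mathring x-\mathrm{Reward}_t .$$
Upper bounds extend to convex losses by taking $g_t$ to be a negative subgradient at $x_t$. Unless stated otherwise, $n=1$. All constants hidden by asymptotic notation are absolute.

We consider deterministic algorithms of the form
$$x_{t+1}=X(G_t,\sigma_t),\qquad \sigma_{t+1}=F(G_t,\sigma_t,g_{t+1}),\tag{1}$$
with a fixed initial memory state $\sigma_0$. In a *$k$-state algorithm*, $\sigma$ ranges over a set of size $k$. The exact sum $G_t$ is supplied for free. The maps $X$ and $F$ are arbitrary and may depend on every parameter of the problem, but not on $t$. FTRL with a fixed regularizer has $k=1$, and a potential method based on $(G_t,t)$ has $k=T$.

For $T\le S\le\infty$, call an algorithm *$S$-safe* if $\mathrm{Regret}_t(0)\le\epsilon$ on every sequence and for every $t\le S$. Let $\mathcal V$ be the infimum, over $S$-safe $k$-state algorithms, of the worst-case value of $\max_{|\mathring x|\le R}\mathrm{Regret}_T(\mathring x)$.

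**Comparison of Regret Bounds.** Our main result determines $\mathcal V$.

**Theorem 1.** *Let $k\ge2$, $R\sqrt T\ge4\epsilon$ and $L=\log(R\sqrt T/\epsilon)$. If $S=T$ or $R\ge\epsilon$, then*
$$\mathcal V=\Theta\left(R\cdot\min\left\{T,\ \ \sqrt S\,L,\ \ T\sqrt{\frac{L}{\min\{k,T\}}}\right\}\right).$$

The lower bound allows the algorithm to know $R$. Neither of the two algorithms that give the upper bound uses $R$.

| States | Known horizon, $S=T$ | Permanent budget, $S=\infty$ |
|---|---|---|
| $k=1$ | $RT$ | $RT$ |
| $2\le k\le L$ | $R\sqrt T\,L$ | $RT$ |
| $L\le k\le T/L$ | $R\sqrt T\,L$ | $RT\sqrt{L/k}$ |
| $T/L\le k\le T$ | $RT\sqrt{L/k}$ | $RT\sqrt{L/k}$ |
| unlimited | $R\sqrt{TL}$ | $R\sqrt{TL}$ |

*Table 1: Optimal regret up to constant factors, for $R\ge4\epsilon$ and $L\le\sqrt T$. The first and last rows were known. The three middle rows come from Theorem 1.*

**Related Work.** The closest results are the two lower bounds of [15]. As far as we know, nothing between them was previously known. Even-Dar et al. [2] proved an earlier obstruction for expert algorithms that depend only on differences of cumulative gains. Their phased algorithm avoids it by banking profits and restarting. With two experts and $\pm1$ gains it needs little memory beyond a phase index, so it is the nearest precursor of Section 3.

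Kapralov and Panigrahy [6] avoid a counter of rounds by storing a discounted sum, which is a real-valued register. Coin-betting algorithms [1, 11] store their wealth. Jacobsen and Cutkosky [5] prove limitations of parameter-free FTRL for dynamic regret, which is a different objective.

Finite-state learning goes back to Hellman and Cover [4], and Meron and Feder [9] study finite-state prediction of individual sequences. Those models have neither a free gradient sum nor a constraint at the origin. Memory bounds for the experts problem [12, 14] concern the dependence on the number of experts, whereas our obstruction already appears in one dimension.

## 2 Reward and Regret

Both algorithms are analyzed through the following conversion.

**Lemma 2** (Theorem 1 of [15]). *If $\mathrm{Reward}_T\ge\kappa\exp(\gamma\|G_T\|)-\epsilon$ with $\kappa,\gamma>0$, then for every $\mathring x\neq0$,*
$$\mathrm{Regret}_T(\mathring x)\le\epsilon+\frac{\|\mathring x\|}{\gamma}\log\frac{\|\mathring x\|}{\kappa\gamma}.$$

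This follows by maximizing $\|\mathring x\|y-\kappa e^{\gamma y}$ over $y$, so it holds in every dimension.

## 3 Following the Leader with Two Regularizers

A fixed regularizer fails because a trip away from the origin and back earns nothing, while oscillation at the far end of the trip causes losses. We use one bit to make each such trip profitable. The algorithm has two convex potentials that cross repeatedly. It leaves the active potential whenever that one is substantially the larger, and keeps the difference. Banking profit to pay for later oscillation is the idea behind Reward-Doubling. Here the algorithm never needs to remember how much it has banked.

### 3.1 Analysis

Let $S$ be finite and $w=10\sqrt S$. For $s\in\{-1,1\}$ define
$$f_s(z)=(2+s\cos z)\cosh z,\qquad \Phi_s(G)=\epsilon f_s(\|G\|/w).$$
The function $f_s$ is even, and
$$0<f_s''(z)=2\cosh z-2s\sin z\sinh z\le4\cosh z .$$
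Hence also $0<f_s'(z)/z\le4\cosh z$ for $z>0$. It follows that $\Phi_s$ is convex, with
$$\nabla^2\Phi_s(G)\preceq 4\epsilon w^{-2}\cosh(\|G\|/w)\,I.\tag{2}$$
Playing $\nabla\Phi_s(G)$ is FTRL with the regularizer $\Phi_s^*+\Phi_s(0)$. This regularizer is convex, non-negative and zero at the origin, as in Theorem 9 of [15].

> **Algorithm 1: Two-Regularizers**
>
> Initialize $s\leftarrow-1$. For $t=1,2,\dots$:
> 1. Play $x_t=\nabla\Phi_s(G_{t-1})$ and observe $g_t$.
> 2. If $s\cos(\|G_t\|/w)\ge\frac12$, set $s\leftarrow-s$.

**Theorem 3.** *In every dimension, Two-Regularizers is an $S$-safe $2$-state algorithm. For all $T\le S$ and $\mathring x\ne0$,*
$$\mathrm{Regret}_T(\mathring x)\le\epsilon+10\|\mathring x\|\sqrt S\,\log\frac{1000\|\mathring x\|\sqrt S}{\epsilon}.$$

*Proof.* Let $s_t$ be the bit after round $t$, let $z_t=\|G_t\|/w$, and let $Z=\max_{t\le T}z_t$. By (2),
$$g_t\cdot x_t\ge\Phi_{s_{t-1}}(G_t)-\Phi_{s_{t-1}}(G_{t-1})-2\epsilon w^{-2}\cosh Z .$$
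A switch on round $t$ lowers the potential by $2\epsilon s_{t-1}\cos z_t\cosh z_t\ge\epsilon\cosh z_t$. The initial potential is $\epsilon$, and the final one is at least $\epsilon$. Summing over rounds gives
$$\epsilon+\mathrm{Reward}_T\ge\epsilon\Big(1+\sum_{\text{switches }t}\cosh z_t\Big)-\frac{\epsilon}{50}\cosh Z.\tag{3}$$

We claim that the expression in parentheses is at least $e^{-\pi}\cosh Z$. This is clear if $Z<2\pi/3$.

Otherwise, let $I_j=[j\pi-\pi/3,\ j\pi+\pi/3]$. Whenever $z_t\in I_j$ we have $s_t=-(-1)^j$, and the bit does not change outside these intervals. Take the largest $j\ge1$ with $j\pi-\pi/3\le Z$, and the first $t$ with $z_t\ge j\pi-\pi/3$. Since $z$ moves by at most $1/10$ per round, $z_t\in I_j$, and the last interval visited before round $t$ was $I_{j-1}$. So round $t$ is a switch. As $z_t>Z-\pi$, we get $\cosh z_t\ge e^{-\pi}\cosh Z$, which proves the claim.

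Because $e^{-\pi}-\frac1{50}>\frac1{50}$, inequality (3) gives
$$\mathrm{Reward}_T\ge\frac{\epsilon}{100}e^{\|G_T\|/w}-\epsilon .$$
This proves safety, and Lemma 2 gives the regret bound. ∎

### 3.2 Extension to $n$ dimensions

Theorem 3 uses one bit in total, whatever the dimension. The lower bound of Section 5 also holds in every dimension, since the adversary can use a single axis. So for $S=T$ and $2\le k\le T/L$, the optimal regret is $\Theta(R\min\{T,\sqrt T L\})$ in every Euclidean space.

If only $\|g_t\|_\infty\le1$ is assumed, one can run a copy with budget $\epsilon/n$ on each coordinate, as in [15]. This uses one bit per coordinate.

## 4 An Algorithm with a Coarse Clock

Two-Regularizers can go broke if play continues long enough after round $S$. To stay safe forever, our second algorithm lowers its bets over time and eventually stops.

It cannot count rounds, so it counts the moves of $G_t$ between points of a grid and holds its bet fixed between moves. Trading only at grid crossings is a standard device in game-theoretic probability [16]. In our setting it makes the uncounted oscillations cost nothing.

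Given $4\le k\le T$, set
$$q=\lfloor k/2\rfloor-1,\qquad h=\lfloor T/q\rfloor+1,\qquad \theta_r=\sqrt{r/q}.$$

> **Algorithm 2: Coarse-Clock**
>
> Initialize the anchor $j\leftarrow0$ and the counter $i\leftarrow0$. For $t=1,2,\dots$:
> 1. If $i=q$, play $0$. Otherwise play
> $$x_t=\frac\epsilon h\sum_{1\le r\le q/16}2^{-r}e^{-7\theta_r^2i}\,\theta_r\sinh(\theta_rj).$$
> 2. Observe $g_t$. If $|G_t-hj|\ge h$, move $j$ one step toward $G_t/h$ and set $i\leftarrow\min\{i+1,q\}$.

**Theorem 4.** *Coarse-Clock is an $\infty$-safe $k$-state algorithm. For every $\mathring x\in\mathbb R$,*
$$\mathrm{Regret}_T(\mathring x)\le\epsilon+O\left(|\mathring x|\,T\sqrt{\frac1k\log\Big(e+\frac{|\mathring x|T}{\epsilon\sqrt k}\Big)}\right).$$

The proof is in Appendix A.

## 5 Lower Bounds

Our lower bound counts only the states that can occur by round $T$. It therefore also covers algorithms whose memory grows without limit.

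**Theorem 5.** *Let $R\sqrt T\ge4\epsilon$ and $L=\log(R\sqrt T/\epsilon)$. Consider an $S$-safe algorithm of the form (1). Suppose that, over all sequences and all $t\le T$, at most $k$ memory states occur together with any one value of $G_t$. Then some sequence in $\{-1,1\}^T$ gives*
$$\mathrm{Regret}_T(R)=\Omega\left(R\cdot\min\left\{T,\ \sqrt S\,L,\ T\sqrt{\frac L{\min\{k,T\}}}\right\}\right).$$

A *configuration* is a pair $v=(G,\sigma)$. Its *position* is $G$ and its *bet* is $X(v)$. A *word* is a finite sequence of $\pm1$ gradients. Read from $v$, a word leads to a definite configuration and earns a definite reward, regardless of how $v$ was reached.

The main tool is a local statement. It says that an algorithm which earns a large reward on every fast advance must have many nearby configurations with bets of a prescribed size.

**Lemma 6.** *Let $a>0$, let $d\ge1$ and $\Delta\ge0$ be integers, and let $v_0$ be a configuration. Suppose that, starting from $v_0$:*

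1. *every word of length at most $1000d^2$ earns at least $-ad$;*
2. *every word of length at most $\Delta$ with sum $d$ earns more than $1000ad$.*

*Let $V$ be the set of configurations that are reachable from $v_0$ in at most $\Delta$ steps, have position at distance less than $d$ from that of $v_0$, and have bet in $(a,2a)$. Then*
$$\Delta<220d^2\qquad\text{and}\qquad\Delta\le180\big(d+\sqrt{d|V|}\big).$$

The full proof is in Appendix A. Its idea is that a suitable random walk advances by $d$ while paying little, but takes about $d^2$ steps, so we need a shortcut to its endpoint. We arrange the configurations in layers according to how long they take to reach. If the layers are small, two independent walkers often enter a layer at the same configuration. Each such collision increases the expected distance between them, and that distance cannot exceed $2d$. So there cannot be many small layers.

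The logarithm in Theorem 5 arises because there are $\Theta(L)$ disjoint bands $(a,2a)$, and they must share the same $k$ states.

*Proof of Theorem 5.* For a word $\pi$ read from the initial configuration, let $G(\pi)$ be its sum and let $W(\pi)$ be $\epsilon$ plus its reward. Safety gives $W(\pi)\ge0$ whenever $|\pi|\le S$. Let $\rho$ be the maximum of $\mathrm{Regret}_T(R)$ over $\{-1,1\}^T$.

**Step 1: a preliminary bound.** For a uniformly random word of length $T$, we have $\mathbb EW=\epsilon$ and the expected regret is zero. Thus $\rho\ge0$. From $W\ge0$ and $W\ge RG-\rho$ we get $W\ge R\max\{G,0\}-\rho$. Hölder's inequality gives
$$\mathbb E|G|\ge(\mathbb EG^2)^{3/2}/(\mathbb EG^4)^{1/2}\ge\sqrt{T/3}.$$
Therefore
$$\rho\ge\tfrac12R\sqrt{T/3}-\epsilon\ge R\sqrt T/30 .$$
Set $D=\rho/R+\sqrt T$. Then $D\le31\rho/R$, so it suffices to bound $D$ from below.

Let
$$m=\lfloor\log_2(R\sqrt T/\epsilon)\rfloor=\Theta(L),\qquad d=\lceil32000D/m\rceil=O(D).$$
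Suppose first that $2000d^2>S$. If $d=1$, then $T<2000$ and $D\ge\sqrt T=\Omega(T)$. If $d\ge2$, then $d\le64000D/m$, so $D=\Omega(\sqrt S\,L)$. In both cases we are done. From now on assume $2000d^2\le S$.

**Step 2: choosing a scale.** For $0\le t\le T$ and $u>0$ define
$$F_t(u)=\max_{|\pi|=t}\big(G(\pi)-W(\pi)/u\big).$$
This is non-decreasing in $u$, because $W\ge0$. It is non-decreasing in $t$, because appending the better sign after a bet $x$ adds $|1-x/u|$. For $\epsilon/\sqrt T\le u\le R$ it follows that
$$-\sqrt T\le F_0(u)\le F_t(u)\le F_T(R)\le D-\sqrt T.\tag{4}$$

Let $u_j=2^{-j}R$ for $0\le j\le m$, and let $\pi_{t,j}$ attain $F_t(u_j)$. Using $\pi_{t,j}$ as a candidate for $F_t(u_{j-1})$ shows that
$$W(\pi_{t,j})/(2u_j)\le F_t(u_{j-1})-F_t(u_j).$$
By (4), $\sum_{j=1}^mW(\pi_{t,j})/u_j\le2D$ for every $t$.

Let $T_0=\lceil T/2\rceil$. Call a time $t\in\{0,\dots,T_0-1\}$ *good for $j$* if $W(\pi_{t,j})\le16Du_j/m$. Each time is bad for at most $m/8$ of the indices $1,\dots,m$. Hence at most $m/4$ indices have more than half of their times bad.

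Put $a_j=u_j/2000$. Let $V_j$ be the set of configurations that are reachable within $T$ rounds, have position in $(-\sqrt T-d,\ D-\sqrt T+2d)$, and have bet in $(a_j,2a_j)$. These sets are disjoint, so
$$\sum_{j=1}^m|V_j|\le k(D+3d+1)=O(kD).$$
Fewer than $m/2$ of them exceed twice the average size. We can therefore fix an index $j\ge1$ that has at least $T/4$ good times and satisfies
$$|V_j|=O(kD/m).\tag{5}$$
Write $u=u_j$, $a=a_j$ and $F_t=F_t(u)$.

**Step 3: covering the good times.** Let $t_1$ be the first good time. Given $t_i$, let $t_i'$ be the first $t\in(t_i,T_0]$ with $F_t\ge F_{t_i}+d/2$, or $T_0$ if there is none. Let $t_{i+1}$ be the first good time that is at least $t_i'$, and stop when no such time exists.

This produces intervals $[t_i,t_i')$, for $1\le i\le I$, that cover all good times. Successive values $F_{t_i}$ increase by at least $d/2$. With (4), this gives
$$\sum_{i=1}^I(t_i'-t_i)\ge T/4,\qquad Id\le d+2D=O(D).\tag{6}$$

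We apply Lemma 6 at the configuration reached by $\pi_{t_i,j}$, with $\Delta=t_i'-t_i-1$.

- Condition 1 holds by safety, because $W(\pi_{t_i,j})\le16Du/m\le ad$ and $t_i+1000d^2\le S$.
- For condition 2, suppose a word of length $\ell\le\Delta$ has sum $d$ and earns at most $1000ad=ud/2$. Appending it to $\pi_{t_i,j}$ gives $F_{t_i+\ell}\ge F_{t_i}+d/2$, contrary to the choice of $t_i'$.

Let $V^{(i)}$ be the set appearing in the lemma. The starting position is $F_{t_i}+W(\pi_{t_i,j})/u$, which lies in $[F_{t_i},F_{t_i}+d]$. So all positions in $V^{(i)}$ lie in $(F_{t_i}-d,\ F_{t_i}+2d)$, and $V^{(i)}\subseteq V_j$. No point belongs to more than six of these intervals. Hence $\sum_i|V^{(i)}|\le6|V_j|$.

**Step 4: summing.** The second conclusion of Lemma 6, together with Cauchy–Schwarz, (5) and (6), gives
$$\frac T4\le181\,Id+180\sqrt{6\,Id\,|V_j|}=O\big(D+D\sqrt{k/m}\big).$$
Thus $D=\Omega(\min\{T,\ T\sqrt{L/k}\})$. The first conclusion gives
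$$\frac T4\le220\,Id^2=O(Dd)=O(D+D^2/m).$$
Thus also $D=\Omega(\min\{T,\sqrt{TL}\})$. Taking the larger of the two bounds proves the theorem. ∎

*Proof of Theorem 1.* Theorem 5 is the lower bound. For the upper bound, we use whichever algorithm corresponds to the smallest of the three terms. Each term is at least $\sqrt T$, so an additive $\epsilon\le R\sqrt T/4$ is absorbed.

Playing $0$ gives the first term. It also gives the third when $\min\{k,T\}<4$.

Theorem 3 gives the second term provided $\log(R\sqrt S/\epsilon)=O(L)$. This is clear for $S=T$. If $R\ge\epsilon$, it holds because that term is smallest only when $S\le T^2$.

Theorem 4, with $k'=\min\{k,T\}$ states, gives the third term provided $\log(T/k')=O(L)$. This is clear for $R\ge\epsilon$. If $S=T$, it holds because that term is smallest only when $T/k'\le L$. ∎

## 6 Future Work

We have not optimized constants. Coarse-Clock is one-dimensional, and we do not know how the permanent-budget trade-off depends on the dimension.

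Randomized algorithms are also open. If both guarantees are required only in expectation on fixed sequences, a random bit can replace the clock, in the spirit of approximate counting [10]. Play $\epsilon\tanh\theta\,\sinh(\theta G_{t-1})$, and after each round stop forever with probability $1-1/\cosh\theta$. By convexity in $g\in[-1,1]$,
$$\cosh(\theta(G+g))\le\cosh\theta\cosh(\theta G)+g\sinh\theta\sinh(\theta G).$$
So the expected reward is at least $\epsilon\cosh(\theta G_T)/(\cosh\theta)^T-\epsilon$, and $\theta=\sqrt{L/T}$ gives expected regret $O(R\sqrt{TL})$. This algorithm can overdraw its budget. We do not know whether randomization helps when the budget must be respected with probability one.

## A Proofs

### Proof of Theorem 4

**Memory.** Call a change of the anchor a *tick*. At the start, and just after each tick, $|G_t-hj|<1$. After every round, $|G_t-hj|<h$.

Given $G_t$, there are therefore at most two possible anchors, and they are consecutive integers. It suffices to store $i$ and the parity of $j$, which takes $2(q+1)\le k$ states. Each tick takes at least $h$ rounds, so $i\le T/h<q$ throughout the first $T$ rounds.

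**Reward.** Fix $0<\theta\le1/4$. Let
$$\ell_j(y)=\cosh(\theta j)+\theta(y-j)\sinh(\theta j)$$
be the tangent to $\cosh(\theta y)$ at $j$. For $|y-j|\le2$ we have $\ell_j(y)\ge\frac12\cosh(\theta j)$, and Taylor's theorem gives
$$0\le\cosh(\theta y)-\ell_j(y)\le2\theta^2e^{1/2}\cosh(\theta j)\le7\theta^2\ell_j(y).$$
Hence, for $|y-j|\le2$,
$$0<\ell_j(y)\le\cosh(\theta y)\le e^{7\theta^2}\ell_j(y).\tag{7}$$

Consider the potential $P_\theta=e^{-7\theta^2i}\ell_j(G_t/h)$, which starts at $1$. While $i<q$, observing $g_t$ changes it by exactly the reward of the bet $h^{-1}e^{-7\theta^2i}\theta\sinh(\theta j)$. By (7), a tick cannot increase it. Up to and including the round on which $i$ reaches $q$, we therefore have
$$\epsilon+\mathrm{Reward}_t\ge\epsilon\sum_{1\le r\le q/16}2^{-r}P_{\theta_r}\ge0 .$$
The reward is constant afterwards, so the algorithm is $\infty$-safe.

**Regret.** Put $B=h\sqrt q$. Since $h\le2T/q$ and $q\ge k/5$, we have $B=O(T/\sqrt k)$. At time $T$ we have $i+1\le q$. So for each integer $1\le r\le q/16$, (7) gives
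$$\epsilon+\mathrm{Reward}_T\ge\epsilon2^{-r}e^{-7r}\cosh(\sqrt r\,G_T/B)\ge\epsilon e^{-9r}\exp(\sqrt r\,|G_T|/B).$$

Take $r=\lceil\log(e+|\mathring x|B/\epsilon)\rceil$. If $r\le q/16$, Lemma 2 gives
$$\mathrm{Regret}_T(\mathring x)\le\epsilon+10|\mathring x|B\sqrt r .$$
If $r>q/16$, the same bound follows from $\mathrm{Regret}_T(\mathring x)\le\epsilon+|\mathring x|T$ and $T\le hq\le4B\sqrt r$. ∎

### Proof of Lemma 6

The proof uses two standard devices. One is a Lagrangian penalty on path length, as in constrained shortest path problems [3]. The other is the discrete form of Tanaka's formula [7, 13]. We derive what we need from each.

Dividing all bets by $a$, we may assume $a=1$. We may also assume $\Delta\ge1$.

**Step 1: a slow word that earns little.** Generate configurations $v_0,v_1,\dots$ by the following rule. At $v_t$, choose
$$g_{t+1}=\begin{cases}+1&\text{if }X(v_t)\le1,\\ -1&\text{if }X(v_t)\ge2,\\ \text{a fresh uniform sign}&\text{otherwise.}\end{cases}$$
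Steps of the first two kinds are *forced*, and the others are *fair*. Let $Y_t$ and $Q_t$ be the sum and the reward of the first $t$ steps. Stop at the first time $N$ at which $|Y_N|=d$, or $Q_N>40d$, or $N=220d^2$.

Let $A_+$ and $A_-$ be the expected numbers of forced up and down steps. Fair steps have zero conditional mean, and $Q_N\ge-d$ by condition 1. Therefore
$$\mathbb EY_N=A_+-A_-\le d,\qquad -d\le\mathbb EQ_N\le A_+-2A_- .$$
These relations give $A_-\le2d$ and $A_+\le3d$. They also give $2\mathbb EY_N=A_++(A_+-2A_-)\ge-d$. In summary,
$$A_++A_-\le5d,\qquad \mathbb EY_N\ge-d/2,\qquad\mathbb EQ_N\le d.\tag{8}$$
Since $Y_t^2-Y_{t-1}^2=1+2Y_{t-1}g_t$, we also have $d^2\ge\mathbb EN-2d(A_++A_-)$. Thus $\mathbb EN\le11d^2$.

The variable $Y_N+d$ lies in $[0,2d]$ and has mean at least $d/2$, so $\Pr[Y_N>-d]\ge1/4$. Markov's inequality, applied to $Q_N+d$ and to $N$, gives
$$\Pr[Q_N>40d]\le1/20,\qquad \Pr[N=220d^2]\le1/20.$$
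Hence the event
$$\mathcal E=\{Y_N=d\ \text{ and }\ Q_t\le40d\text{ for all }t\le N\}$$
has probability at least $3/20>1/7$.

On $\mathcal E$, condition 2 forces $\Delta<N\le220d^2$. This is the first conclusion of the lemma.

**Step 2: layers.** Let $H=1000d^2$. For $\nu>0$ and a configuration $v$ reachable from $v_0$ within $H$ steps, define
$$U_\nu(v)=\min\{\text{reward of }\pi+\nu|\pi|\ :\ \pi\text{ leads from }v_0\text{ to }v,\ |\pi|\le H\}.$$
We have $U_\nu(v_0)\le0$. By condition 1, $U_\nu\ge-d$, and a minimizing word has length at most $(U_\nu(v)+d)/\nu$. If that length is less than $H$, the word can be extended by one step. In that case the successor $v'$ of $v$ under either gradient $g$ satisfies
$$U_\nu(v')\le U_\nu(v)+gX(v)+\nu.\tag{9}$$

We use two penalties, $\mu=1/d$ and $\lambda=1000d/\Delta$. Step 1 shows that $\lambda\ge\mu$. Define the *layer* of $v$ to be
$$\tau(v)=\left\lfloor\frac{U_\lambda(v)-U_\mu(v)}{\lambda}\right\rfloor\ge0 .$$
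The layer depends only on the configuration. Call a time $t\ge0$ a *record* if $\tau(v_t)>\tau(v_s)$ for all $s<t$. In particular, time $0$ is a record.

Call $v$ *near* if $U_\lambda(v)<999d$. The minimizing word of a near configuration has length less than $\Delta<H$ and earns less than $999d$. So (9) holds there with $\nu=\lambda$. The configuration $v_0$ is near. By condition 2, no configuration whose position exceeds that of $v_0$ by exactly $d$ is near.

**Step 3: on $\mathcal E$ there are many records.** Assume $\mathcal E$ occurs. For $t\le N$, the walk itself is a candidate in the definition of $U_\mu(v_t)$, so
$$U_\mu(v_t)\le Q_t+t/d\le260d.$$
The minimizing word then has length at most $261d^2<H$. By (9), the slacks
$$s_t=U_\mu(v_{t-1})+g_tX(v_{t-1})+\mu-U_\mu(v_t)$$
are non-negative for $1\le t\le N$. Their sum telescopes:
$$\sum_{t=1}^Ns_t=U_\mu(v_0)+Q_N+N/d-U_\mu(v_N)\le261d.\tag{10}$$

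Let $t^*$ be the first time at which $v_t$ is not near. By Step 2, $1\le t^*\le N$. For $1\le t\le t^*$, inequality (9) shows that $U_\lambda-U_\mu$ increases by at most $\lambda+s_t$ on step $t$. Consequently
$$\tau(v_t)-\tau(v_{t-1})\le2+s_t/\lambda.\tag{11}$$
On the other hand, $U_\lambda-U_\mu$ is at most $d$ at $v_0$ and at least $999d-260d=739d$ at $v_{t^*}$. So
$$\tau(v_{t^*})-\tau(v_0)\ge738d/\lambda-1 .$$

Let $r$ be the number of records in $[1,t^*]$. The running maximum of $\tau$ grows only at records, so (10) and (11) give
$$2r+261d/\lambda\ge738d/\lambda-1.$$
Since $d/\lambda=\Delta/1000$, we obtain $r\ge\Delta/5-1$. Time $0$ is also a record, so there are at least $r$ records in $[0,t^*-1]$.

At each of these times the configuration is near, hence reachable within $\Delta$ steps, and $|Y_t|<d$. Either the next step is forced or the configuration belongs to $V$.

For $v\in V$, let $p(v)$ be the probability that the walk is at $v$ at a record time $t<N$. This can happen at most once for each $v$. Taking expectations and using (8),
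$$\frac17\Big(\frac\Delta5-1\Big)\le5d+\sum_{v\in V}p(v).\tag{12}$$

**Step 4: collisions.** We show that
$$\sum_{v\in V}p(v)^2\le12d.\tag{13}$$

For $j\ge0$, let $N_j$ be the first time $t\le N$ with $\tau(v_t)\ge j$, or $N$ if there is none. Then $N_0=0$, and $N_j=N$ for all large $j$. If $\tau(v)=j$, then
$$p(v)=\Pr[N_j<N,\ v_{N_j}=v].$$

Take two independent copies of the walk, marking the second with primes. Interleave their steps in stages $j=0,1,2,\dots$. In stage $j$, first advance the first copy from time $N_j$ to $N_{j+1}$, and then advance the second from $N_j'$ to $N_{j+1}'$. Which copy moves next is determined by the steps already taken, so every fair step remains fair given the joint past. The total number of steps is bounded.

Let $Z$ be the difference between the two current positions. It is an integer that starts at $0$ and ends in $[-2d,2d]$. A fair step increases the conditional expectation of $|Z|$ by $1$ if $Z=0$, and leaves it unchanged otherwise. A forced step lowers $|Z|$ by at most $1$. By (8), the two copies together take at most $10d$ forced steps in expectation. Therefore
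$$\mathbb E[\text{number of fair steps taken from }Z=0]\le2d+10d=12d .$$

Suppose both copies begin stage $j$, before stopping, at the same $v\in V$ with $\tau(v)=j$. By independence this has probability $p(v)^2$. In that case $N_{j+1}>N_j$, so the stage opens with a fair step from $Z=0$. For fixed $j$ these events are disjoint, and different stages contribute different steps. Summing over $j$ and $v$ proves (13).

**Step 5: conclusion.** By Cauchy–Schwarz and (13), $\sum_{v\in V}p(v)\le\sqrt{12d|V|}$. Substituting in (12) gives
$$\Delta\le5+175d+35\sqrt{12d|V|}\le180\big(d+\sqrt{d|V|}\big).\qquad∎$$
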